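# A disordered fixed point of unitary matrix models in a fractional Brownian potential

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the hermitian matrix model with weight $\exp[-N\,{\rm tr}\,(V_0+\sigma B)(\phi)]$. Here $V_0$ is any $C^2$ potential of at least linear growth, $\sigma>0$ is fixed, and $B$ is a quenched fractional Brownian motion of index $0<H<1$. We prove that the arcs of the level density break up into a Cantor set of dimension exactly $H$. Magnification around a typical point of this set converges to a fixed point which depends only on $H$. The fixed point governs a universality class different from that of Wigner and Dyson. In units of $(\sigma N)^{-1/H}$, the empirical distribution of level spacings converges in probability to a law which depends only on $H$. Given the limiting potential $W$, the levels form a determinantal process whose kernel reproduces the entire functions of zero exponential type in $L^2(e^{-W})$.

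## 1 Introduction

The level statistics of a unitary invariant ensemble depend very little on its potential $V$. On the scale of the level spacing they follow the sine kernel wherever $V'$ and the level density are continuous and the density is positive [1]; see [2] for a survey. The smoothed correlators are classified by the arcs which carry the density [3], and a generic smooth potential has finitely many arcs [4]. Higuchi, Itoi, Nishigaki and Sakai [5] associated these classes with attractive fixed points of the large-$N$ renormalization group [6]. They found the gaussian fixed point stable against all polynomial couplings, and proposed disordered systems as the next application.

In this paper we put quenched disorder into the potential itself. We add a fractional Brownian motion of index $0<H<1$, with any fixed strength $\sigma$, to a $C^2$ potential of at least linear growth. Dimensional counting suggests that this perturbation is relevant. Rearranging the levels in an interval of length $r$ costs about $r^2$ in repulsion and gains about $\sigma r^{1+H}$. We determine where the resulting flow ends. Our renormalization group transformation is a magnification of the spectrum, by a factor $\lambda^{1/H}$ when $N$ is multiplied by $\lambda$.

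We first show that the support of the level density has dimension $H$. The closest earlier result known to us concerns the Burgers equation with fractional Brownian initial velocity, whose regular Lagrangian points have the same dimension [7]. That problem involves a convex envelope, whereas ours involves a subharmonic envelope and is nonlocal.

Next we construct the fixed point and prove that it attracts all these models. The main observation is that the regularized level density at a point is a log-concave functional of the potential. The regularization is the thermal one used in [8]. Log-concavity limits the influence of one scale on all the others, and this forces convergence.

Finally we identify the limiting level density and the limiting kernel at finite $N$. We use the mass transport property of tangent measures [9], the extremal minorants of Beurling–Malliavin theory [10], and Lubinsky's method of passing to a space of entire functions [2]. Other limit kernels arising from de Branges spaces are known for fixed weights with regularly varying local behavior [11]. In our case the weight varies with $N$ and the limit kernel is random.

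## 2 Renormalization group approach

Fix $0<H<1$. Let $B$ be the centered gaussian process on $\mathbb R$ with $B(0)=0$ and $\mathbb E(B(x)-B(y))^2=|x-y|^{2H}$. Given $B$, we draw an $N\times N$ hermitian matrix with weight

$$P_N(\phi)\propto e^{-N\,{\rm tr}\,V(\phi)},\qquad V=V_0+\sigma B,\qquad \sigma>0,\quad V_0\in C^2(\mathbb R),\quad \liminf_{|x|\to\infty}\frac{V_0(x)}{|x|}>0. \tag{1}$$

Its levels are $\lambda_1<\dots<\lambda_N$. Their large-$N$ distribution is the equilibrium measure $\mu$, which has compact support $E$. For a suitable constant, the function $u(z)=2\int\log|z-y|\,d\mu(y)+{\rm const}$ is continuous and satisfies [12]

$$u\le V\ \text{ on }\mathbb R,\qquad u=V\ \text{ on }E. \tag{2}$$

The renormalization group transformation acts on functions and measures by

$$F^{x,r}(z)=r^{-H}\big(F(x+rz)-F(x)\big),\qquad \nu^{x,r}=r^{-H}\nu(x+r\,\cdot).$$

Write $I_R=[-R,R]$ and $\kappa=\frac14\min(H,1-H)$. We measure potentials with the seminorm

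$$[W]=\sup_{y\ne y'}\frac{|W(y)-W(y')|}{|y-y'|^{H-\kappa}(1+|y|+|y'|)^{2\kappa}}.$$

If $[W]<\infty$, let $\widehat W$ be its Poisson extension to both half-planes. The *charge* of a subharmonic function $v$ is $\nu_v=\Delta v/4\pi$. We attach two objects to $W$:

- $u_W$ is the largest subharmonic function on $\mathbb C$ below $\widehat W$, if there is one. Its charge $\mu_W$ lies on $\mathbb R$.
- $\mathcal H_W$ is the space of entire functions of zero exponential type in $L^2(\mathbb R,e^{-W}dy)$. Its reproducing kernel is $K_W$ (see sect. 7).

Functions carry the locally uniform topology and measures the vague topology.

**Theorem 1.** *Almost surely the following hold for all $V_0,\sigma$ as in (1) simultaneously.*

*(a) $E$ is a Cantor set whose Hausdorff and box dimensions equal $H$.*

*(b) For two models with the same $B$, the measures $\mu/\sigma$ and $\mu'/\sigma'$ coincide on $E\cap E'$.*

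The flow of [5] adds eigenvalues to the ensemble. At fixed weight it is described at large $N$ by the increasing family $t\mu_t$, where $\mu_t$ belongs to the potential $V/t$ [12]. Part (b) says that this flow never adds mass to the existing support.

Put $r_N=(\sigma N)^{-1/H}$. The model as seen from $x\in E$ is the triple

$$V_N^x=N\big(V(x+r_N\,\cdot)-V(x)\big),\qquad \mu_N^x=N\mu(x+r_N\,\cdot),\qquad \xi_N^x=\sum_i\delta_{(\lambda_i-x)/r_N}.$$

**Theorem 2.** *There is a law $Q$ on $C(\mathbb R)$, depending only on $H$ and invariant under $W\mapsto W^{0,r}$ for all $r>0$, such that $Q$-almost surely $[W]<\infty$, $u_W$ exists and $\mu_W\ne0$. Given $W\sim Q$, let $\xi$ be the determinantal process with kernel $K_W$ with respect to $e^{-W}dy$. For every fixed $V_0,\sigma$ as in (1) and every bounded continuous $\Psi$,*

$$\int\Psi(V_N^x,\mu_N^x,\xi_N^x)\,d\mu(x)\ \longrightarrow\ \mathbb E\,\Psi(W,\mu_W,\xi)\qquad(N\to\infty)$$

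*in probability with respect to $B$ and $\phi$.*

**Theorem 3.** *There is a probability measure $p_H$ on $(0,\infty)$ such that, for every fixed $V_0,\sigma$ as in (1),*

$$\frac1N\sum_{i<N}\delta_{(\lambda_{i+1}-\lambda_i)/r_N}\ \longrightarrow\ p_H$$

*weakly, in probability. Moreover $R^{-H}\xi(R\,\cdot)$ converges in law to $\mu_W$ as $R\to\infty$.*

The rest of this section collects tools. We use three standard facts on subharmonic functions [13, 14].

**(P1)** A sequence $v_n$ which is locally bounded above has a subsequence that either tends to $-\infty$ locally uniformly or converges in $L^1_{\rm loc}$ to a subharmonic $v$. In the second case the charges converge, and $\limsup v_n(z_n)\le v(z)$ whenever $z_n\to z$.

**(P2)** If $v(0)=0$ and $v\le C(1+|z|)^\gamma$ on $\mathbb C$ with $\gamma<1$, then $v(z)=2\int\log|1-z/y|\,d\nu_v(y)$.

**(P3)** If $v\le w$ are finite, then $\nu_v\le\nu_w$ on the set $\{v=w\}$.

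The set $\{W(0)=0,\ [W]\le M\}$ is compact. On it $\widehat W$ depends continuously on $W$, and $|\widehat W|\le CM(1+|z|)^{H+\kappa}$. Directly from the definition,

$$[g^{y,r}]=r^\kappa\sup_{p\neq p'}\frac{|g(p)-g(p')|}{|p-p'|^{H-\kappa}(r+|p-y|+|p'-y|)^{2\kappa}}. \tag{3}$$

Hence smooth perturbations are irrelevant. If $[g]\le M$ and $g$ is $M$-Lipschitz on $I_4$, then

$$[g^{y,r}]\le CMr^\kappa\qquad(|y|\le1,\ r\le1). \tag{4}$$

A centered gaussian field with increments of variance at most $C|y-y'|^{2H}$ has $\mathbb E[\,\cdot\,]\le C'$, by Kolmogorov's criterion on the intervals $I_{2^n}$. We also use the fact that a gaussian seminorm of bounded mean exceeds $M$ with probability at most $Ce^{-cM^2}$ [15].

To separate scales, fix a smooth $\psi\ge0$ supported in $I_1$ and a white noise $\zeta$ on $\mathbb R\times(0,\infty)$. With $\psi$ suitably normalized,

$$B(x)=\int\ell^{H-1}\Big[\psi\Big(\frac{x-b}\ell\Big)-\psi\Big(\frac{-b}\ell\Big)\Big]\zeta(db\,d\ell).$$

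Our reference model lives on $\mathbb T=\mathbb R/10\mathbb Z$ and has the stationary potential

$$X(x)=\int_{\mathbb T\times(0,1)}\ell^{H-1}\psi\Big(\frac{x-b}\ell\Big)\zeta(db\,d\ell). \tag{5}$$

Its Fourier coefficients have variances comparable to $(1+|k|)^{-2H-1}$. Its Cameron–Martin norm $\|h\|$ is therefore equivalent to the Sobolev norm of order $H+\frac12$. In particular, bumps of a fixed smooth shape with width $r\le1$ and height $r^H$ have bounded norm.

Given $x_0$ and $r\le1$, rescale the noise in the box $|b-x_0|<5r$, $\ell<r$ and insert it in (5). We call the result the *periodic copy* at $(x_0,r)$. It has the law of $X$, and on $I_4$ it differs from $B^{x_0,r}$ by a smooth function. The same construction applies to the noise of $X$.

For $\rho>0$, let $\nu_\rho=\nu_\rho[X]$ minimize

$$\mathcal E_X(\nu)=\int X\,d\nu-\iint\log\Big|2\sin\frac{\pi(x-y)}{10}\Big|\,d\nu(x)\,d\nu(y)$$

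among measures of mass $10\rho$ on $\mathbb T$. Its potential $u_\rho(z)=2\int\log|2\sin\frac{\pi(z-y)}{10}|\,d\nu_\rho(y)+{\rm const}$ satisfies the analogue of (2). It increases with $|{\rm Im}\,z|$, and

$$u_\rho=\widehat{u_\rho}+2\pi\rho|{\rm Im}\,z|\le\widehat X+2\pi\rho|{\rm Im}\,z|. \tag{6}$$

By the maximum principle, $u_\rho$ dominates every periodic subharmonic $w$ with $w\le X$ on $\mathbb T$ and $w\le2\pi\rho|{\rm Im}\,z|+O(1)$. Together with (P3) this gives

$$|u_\rho[X]-u_\rho[X']|\le\|X-X'\|_\infty,\qquad \nu_1\le\nu_\rho\quad(\rho\ge1). \tag{7}$$

The next lemma compares any model locally with the reference model.

**Lemma 1.** *Let $X\in C(\mathbb T)$ and $g\in C^2(I_3)$. Let $v$ be continuous and subharmonic near the disc $|z|\le3$. Suppose that $v\le X+g$ on $I_3$, and that the charge of $v$ in the disc lies where equality holds. Suppose also that $\sup_{|z|\le3}v$, $\|X\|_\infty$ and $\|g\|_{C^2}$ are at most $M$.*

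*If $\rho\ge CM$, then $\nu_v\le\nu_\rho$ on $I_1$. Moreover, for $y\in I_1\cap{\rm supp}\,\nu_v$ we have $u_\rho(y)=X(y)$ and*

$$v(z)-v(y)\le u_\rho(z)-u_\rho(y)+CM|z-y|\qquad(|z|\le3).$$

*Proof.* Using a cutoff, choose a periodic $g_1\ge g$ equal to $g$ on $I_1$ and to $3M$ outside $I_2$, with $\|g_1\|_{C^2}\le CM$. Then $|\nabla\widehat{g_1}|\le C_1M$. So $w=v-\widehat{g_1}+C_1M|{\rm Im}\,z|$ is subharmonic, $\nu_w\ge\nu_v$, and $w\le X$ on $I_3$.

Put $w_0=-M+2\pi\rho|{\rm Im}\,z|$ with $2\pi\rho\ge(2C_1+2)M$. On $|z|=3$, either $|{\rm Re}\,z|\ge2$ or $|{\rm Im}\,z|>2$, and in both cases $w<w_0$. Thus $\max(w,w_0)$, continued by $w_0$, is a periodic subharmonic function dominated by $u_\rho$. Hence $w\le u_\rho$, with equality on $I_1\cap{\rm supp}\,\nu_v$. The claims follow from this and (P3). ∎

## 3 Dimension of the support

We bound the probability that a small interval comes close to carrying levels.

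**Lemma 2.** *Fix $\rho$. For an interval $J\subset\mathbb T$ of length $r\le1$,*

$$\mathbb P\Big(\min_J(X-u_\rho)\le r^H\Big)\le Cr^{1-H}e^{C\sqrt{\log(1/r)}}.$$

*Proof.* We may take $r$ small. Put $\Lambda=\log(1/r)$. Let $0\le\chi\le1$ be a smooth bump of width $O(r)$, equal to 1 within distance $r$ of $J$. Put $h=6r^H\chi$, so that $\|h\|\le C$. We discard the event $\|X\|_{C^{H-\kappa}}>\Lambda$, which has probability at most $r$.

Suppose that $X(x)-u_\rho(x)\le r^H$ for some $x\in J$. Let $\varsigma$ be the Poisson measure of the point $x+ir^2$. By (6) and the monotonicity of $u_\rho$ in ${\rm Im}\,z$,

$$\int(X-u_\rho)\,d\varsigma\le r^H+C\Lambda r^{2(H-\kappa)}+2\pi\rho r^2\le2r^H,\qquad \int h\,d\varsigma\ge3r^H.$$

Both $\varsigma$ and $\nu_\rho$ have logarithmic energy $O(\Lambda)$. For $\nu_\rho$ this follows by comparison with the uniform measure. Therefore

$$\mathcal E_{X-h}\Big(\big(1-\tfrac m{10\rho}\big)\nu_\rho+m\varsigma\Big)\le\mathcal E_X(\nu_\rho)-mr^H+C\Lambda m^2.$$

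With $m=cr^H/\Lambda$ we get $\min\mathcal E_{X-h}\le\min\mathcal E_X-c'r^{2H}/\Lambda$. On the other hand,

$$\min\mathcal E_{X-h}\ge\min\mathcal E_X-\int h\,d\nu_\rho[X-h].$$

So $X-h$ lies in the set $A$ of potentials with $\int\chi\,d\nu_\rho\ge c''r^H/\Lambda$.

By stationarity $\mathbb E\int\chi\,d\nu_\rho\le Cr$, whence $\mathbb P(X\in A)\le C\Lambda r^{1-H}$. By the Cameron–Martin formula, the density of $X-h$ with respect to $X$ is at most $e^{C\sqrt\Lambda}$ outside a set which $X-h$ visits with probability at most $r$. The lemma follows. ∎

*Proof of Theorem 1(a).* Apply Lemma 2 with $r=2^{-n}$ and use the Borel–Cantelli lemma. Almost surely, for every integer $\rho$, the set ${\rm supp}\,\nu_\rho$ has upper box dimension at most $H$. For $x$ in this set, (6) gives, for every $\epsilon>0$,

$$c\,\nu_\rho(x+I_r)\le u_\rho(x+ir)-u_\rho(x)\le C_\epsilon\big(\|X\|_{C^{H-\epsilon}}+\rho\big)r^{H-\epsilon}. \tag{8}$$

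Now apply Lemma 1 to $u/\sigma$ and the periodic copies at $(x_0,1)$, $x_0\in\mathbb Z$. For any $V_0,\sigma$, the measure $\mu/\sigma$ is locally dominated by some $\nu_\rho$. Thus $E$ has upper box dimension at most $H$. By (8) and the mass distribution principle, its Hausdorff dimension is at least $H$. It is perfect because $\mu$ has no atoms, and it contains no interval because $H<1$. ∎

## 4 Disordered fixed point

Draw $X$, and then draw $x$ from $\nu_\rho/10\rho$. Let $\mathsf P_\rho$ be the law of $X(x+\cdot)$. By (7), $\mathsf P_1\le\rho\,\mathsf P_\rho$ for $\rho\ge1$.

Let $\mathcal F$ be the class of bounded functions $\Phi$ of finitely many values of $W$ such that $|\Phi(W)-\Phi(W')|\le[W-W']$. This class determines laws on paths with $W(0)=0$. The seminorm $[W]$ is an increasing limit of its members. Write $\Phi_s=\Phi(X^{0,e^{-s}})$. A sequence $s_j\ge0$ is *separated* if its terms differ pairwise by at least 1.

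**Lemma 3.** *Let $\Phi\in\mathcal F$, let $s_j$ be separated, and let $\mathsf R\le D\,\mathsf P_\rho$ be a probability measure. With $C$ independent of all these data,*

$${\rm Var}_{\mathsf P_\rho}\Big(\sum c_j\Phi_{s_j}\Big)\le C\sum c_j^2,\qquad \sum_j\big|\mathsf R(\Phi_{s_j})-\mathsf P_\rho(\Phi_{s_j})\big|^2\le C\log D. \tag{9}$$

*Proof.* Add the entropy $\beta^{-1}\int\nu'\log\nu'\,dx$ to $\mathcal E_X$. The minimizer has density $e^{\beta(w_X-X)}$, where $w_X$ is its potential plus a constant. It converges weakly to $\nu_\rho$ as $\beta\to\infty$. Indeed, the entropy is bounded below, and Poisson smoothings of $\nu_\rho$ have finite entropy and almost minimal energy.

We claim that $w_X(0)$ is concave in $X$. Let $X=(1-\theta)X_0+\theta X_1$ and $v=(1-\theta)w_{X_0}+\theta w_{X_1}$. By convexity of the exponential, the charge of $v$ has density at least $e^{\beta(v-X)}$. The function $v-w_X$ is bounded, continuous, and harmonic off $\mathbb T$, so it attains its supremum on $\mathbb T$. If the supremum were positive, $v-w_X$ would have strictly positive charge near the maximum point, which is impossible. Hence $v\le w_X$, as claimed. The same comparison gives $|w_X-w_{X'}|\le\|X-X'\|_\infty$.

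By stationarity, $\mathsf P_\rho$ is the weak limit of the laws

$$\rho^{-1}e^{\beta(w_X(0)-X(0))}\,\mathbb P(dX).$$

These have log-concave densities with respect to a gaussian measure. Under such a law, a bounded continuous $F$ with $|F(X+h)-F(X)|\le L\|h\|$ satisfies

$$\mathbb E\,e^{t(F-\mathbb EF)}\le e^{t^2L^2/2}. \tag{10}$$

This is the Bakry–Émery inequality with Herbst's argument [15], applied to the Fourier partial sums of $X$. It passes to the limit $\mathsf P_\rho$.

It remains to bound $L$ for $F=\sum c_j\Phi_{s_j}$. Split $h=\sum_{m\ge0}h_m$ into frequency bands $1+|k|\asymp e^m$. Then

$$\|h_m\|_\infty+e^{-m}\|h_m'\|_\infty\le Ce^{-mH}\|h_m\|.$$

By (3), $[h_m^{0,e^{-s}}]\le Ce^{-\kappa|m-s|}\|h_m\|$. Schur's test gives $\sum_j[h^{0,e^{-s_j}}]^2\le C\|h\|^2$, so $L^2\le C\sum c_j^2$. The variance bound follows from (10).

By Jensen's inequality and (10), $t(\mathsf RF-\mathsf P_\rho F)\le\log D+t^2L^2/2$. Optimizing over $t$ and the $c_j$ gives the second bound. ∎

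**Proposition 4.** *There is a scale invariant law $Q$ with the following property. For every $\rho\ge1$ and every probability $\mathsf R\ll\mathsf P_\rho$, the law of $X^{0,r}$ under $\mathsf R$ converges to $Q$ as $r\to0$, and $[X^{0,r}]$ is tight.*

*Proof.* Fix $\Phi\in\mathcal F$ and put $f(s)=\mathsf P_1(\Phi_s)$. We first prove that, for $a\ge0$ and separated $s_j\ge C\log(2+a)$,

$$\sum_j|f(s_j+a)-f(s_j)|^2\le C\sqrt{1+a}, \tag{11}$$

with constants independent of $\Phi$.

*Step 1: eliminating the coarse scales.* Put $r=e^{-a}$. Write $X=X_>+X_<$, according as $\ell>r$ or $\ell<r$ in (5). Partition $\mathbb T$ into $O(1/r)$ intervals $J_k$ of length at most $r$, with left ends $x_k$. Let $Y_k$ be the periodic copy at $(x_k,r)$, and put $g_k=X^{x_k,r}-Y_k$.

The quantities $[X^{x_k,r}]$, $[Y_k]$, $\|Y_k\|_\infty$ and $\|g_k\|_{C^2(I_4)}$ are gaussian seminorms of bounded mean. For the last one, note that on $I_4$ the derivative of $g_k$ of order $m\ge1$ has variance at most $C\int_1^\infty\ell^{2H-2m-1}d\ell$. So for $M=C\sqrt{1+a}$, the event $\mathcal G$ that all of them are at most $M$ for all $k$ has probability at least $\frac12$. On $\mathcal G$ we also have $\|X_<\|_\infty\le Mr^H$.

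On $\mathcal G$, inequality (6) allows us to apply Lemma 1 to $v(z)=r^{-H}(u_1(x_k+rz)-X(x_k))$. With $\rho=CM$ we obtain

$$\nu_1^{x_k,r}\le\nu_\rho[Y_k]\quad\text{on }I_1.$$

By (7), on $\mathcal G$ the interval $J_k$ can carry mass only if the event

$$\mathcal A_k=\Big\{\min_{J_k}\big(X_>-u_1[X_>]\big)\le2Mr^H\Big\}$$

occurs. This event is independent of the noise with $\ell<r$, and in particular of $Y_k$. Using (7) again, and then Lemma 2 at length $(4M)^{1/H}r$, we get

$$\mathbb P(\mathcal A_k)\le2\,\mathbb P\Big(\min_{J_k}(X-u_1)\le4Mr^H\Big)\le r^{1-H}e^{C\sqrt{1+a}}.$$

If that length exceeds 1, then $a$ is bounded and the estimate is trivial.

*Step 2: comparing the two laws.* Draw $x$ from $\nu_1/10$, write $x=x_k+ry\in J_k$, and condition on $\mathcal G$. The law of $X(x+\cdot)$ is then at most $2\mathsf P_1$. By Step 1, the law of $Y_k(y+\cdot)$ is at most

$$2\rho\,r^H\sum_k\mathbb P(\mathcal A_k)\;\mathsf P_\rho\le e^{C\sqrt{1+a}}\,\mathsf P_\rho.$$

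By (4), the two magnified potentials satisfy

$$\big[X^{x,re^{-s}}-Y_k^{y,e^{-s}}\big]\le CMe^{-\kappa s}.$$

These errors have bounded $\ell^2$ norm along our sequence $s_j$. Now apply Lemma 3 to the two conditional laws and to $\mathsf P_1\le\rho\mathsf P_\rho$. The triangle inequality in $\ell^2$ gives (11).

*Step 3: convergence.* Let $\bar f(s,A)$ be the mean of $f$ over $[s,s+A]$. Average (11) over the translates of an integer sequence and use the Cauchy–Schwarz inequality. For large $s$, $1\le A\le s$ and $a\le4A$, this gives

$$|\bar f(s+a,A)-\bar f(s,A)|\le CA^{-1/4}.$$

In particular, doubling $A$ changes the mean by at most $CA^{-1/4}$. It follows that $\bar f(2^k,2^k)$ converges to some $f_\infty$, with error $O(2^{-k/4})$. It also follows that

$$|\bar f(s,2^i)-f_\infty|\le C2^{-i/4}\qquad\text{for large }s\ge2^i.$$

For fixed $a$, (11) implies $f(s+a)-f(s)\to0$, boundedly for $a$ in compact sets. Hence $f(s)-\bar f(s,2^i)\to0$ for each $i$, and $f(s)\to f_\infty$.

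The same estimates give $|f(s)-f(s_0)|\le C$ for $s\ge s_0$, where $s_0$ and $C$ do not depend on $\Phi$. Let $\Phi$ increase to $[\,\cdot\,]$. Since $[X^{x,r}]\le r^{-\kappa}\|X\|_{C^{H-\kappa}}$ for every $x$, we obtain

$$\sup_{r\le1}\mathsf P_1\big([X^{0,r}]\big)<\infty.$$

This proves tightness and convergence under $\mathsf P_1$. The limit $Q$ is necessarily scale invariant.

Lemma 3 transfers both conclusions to $\mathsf P_\rho$, and then to every $\mathsf R$ of bounded density. Truncating the density gives the general case. ∎

We shall need to know that the levels do not simply sit at minima of the potential.

**Lemma 5.** *$Q$-almost every $W$ takes a negative value.*

*Proof.* Let $Z(W)=\min_{1/2\le|y|\le1}W(y)$.

We first show that $Q(Z\le0)>0$. Write $\nu=\nu_1$, and set

$$D_r(x)=\frac{\nu(x+I_r)}{\nu(x+I_{r/2})},\qquad S_r=\{x:Z(X^{x,r})\le0\}.$$

Any measure $\nu$ satisfies the covering bound

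$$\int_J\frac{d\nu(x)}{\nu(x+I_L)}\le n\qquad\text{if the interval }J\text{ has length at most }nL. \tag{12}$$

By Fubini's theorem, $D_r$ therefore has $\nu$-mean at most 4. Of two points at a distance between $r/2$ and $r$, at least one lies in $S_r$. So (12) also gives $\int_{S_r^c}(D_r-1)\,d\nu\le4\nu(S_r)$.

If $Q(Z\le0)=0$, then $\mathbb E\nu(S_r)\to0$, and the two bounds imply $\mathbb E\int\log D_r\,d\nu\to0$. Summing over dyadic $r$ contradicts (8).

Next we show that $p=Q(Z=0)$ vanishes. Put $r_j=8^{-j}$. Fix $x$ and a finite set $S$ of positive integers. Choose bumps $h_j$, $j\in S$, of bounded norm, whose supports are disjoint and avoid $x$, with $h_j=r_j^H$ for $r_j/2\le|\cdot-x|\le r_j$.

Decompose $X=\sum\gamma_jh_j+X'$, where the gaussian vector $\gamma$ is independent of $X'$. Its covariance is the inverse Gram matrix of the $h_j$. By Hadamard's inequality its density is at most $C^{|S|}$. Since $Z(X^{x,r_j})=\gamma_j+Z((X')^{x,r_j})$,

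$$\mathbb P\big(|Z(X^{x,r_j})|<2\delta\text{ for all }j\in S\big)\le(C\delta)^{|S|}.$$

Suppose $p>0$. By Proposition 4, for large $n$ and with probability at least $p/2$, some $x$ has $|Z(X^{x,r_j})|<\delta$ for at least $pn/3$ indices $j\le n$. Hölder continuity lets us move $x$ to a grid of mesh $r_n^2$, at the price of replacing $\delta$ by $2\delta$. A union bound gives

$$p/2\le C\,64^n2^n(C\delta)^{pn/3}+o(1).$$

This is false for small $\delta$.

Thus $Q(W(y_0)<0)>0$ for some $y_0$. The function $\Phi=\min(1,W(y_0)^-)$ is a multiple of a member of $\mathcal F$ and has positive $Q$-mean. By (9), its average over the scales $e^{-1},\dots,e^{-n}$ has $Q$-variance $O(1/n)$. This average vanishes on $\{W\ge0\}$, so that event is null. ∎

## 5 Stability of the disordered fixed point

We now return to the model (1).

**Proposition 6.** *Given $B$, draw $x,x'$ independently from $\mu$. As $r\to0$, the pair $(B^{x,r},B^{x',r})$ converges in law to $Q\otimes Q$, and the seminorms are tight.*

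*Proof.* Almost surely $x\ne x'$. Cover the complement of the diagonal by countably many products $(x_0+I_{r_0})\times(x_0'+I_{r_0})$ with $r_0\le1$ and $|x_0-x_0'|>10r_0$. It suffices to treat a measurable piece of one product.

The two periodic copies $Y,Y'$ are independent. By Lemma 1, the rescaled measure $\mu/\sigma$ is dominated on the two intervals by $\nu_\rho[Y]$ and $\nu_\rho[Y']$, for some random integer $\rho$. Hence the law of the two copies, recentered at the sampled points, is absolutely continuous with respect to $\sum_\rho2^{-\rho}\,\mathsf P_\rho\otimes\mathsf P_\rho$.

Proposition 4 says that $\Phi_s\to Q(\Phi)$ weak-$*$ in $L^\infty(\mathsf P_\rho)$. Products of such functions converge in the same sense on the product space, because sums of product functions are dense in $L^1$. Tightness is preserved by absolute continuity. Finally, (4) replaces the periodic copies by $B$. ∎

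In particular, $Q$ does not depend on the auxiliary function $\psi$.

The following observation will be used twice. Suppose that $[W]<\infty$ and that $v_1\le v_2\le\widehat W$ are subharmonic on $\mathbb C$ and vanish at 0. Then

$$\nu_{v_1}=h\,\nu_{v_2}\ \text{ with a constant }h<1\quad\Longrightarrow\quad W\ge0. \tag{13}$$

Indeed, (P2) gives $v_1=hv_2$, so $(1-h)v_2\ge0$.

*Proof of Theorem 1(b).* Work on $x_0+I_1$, $x_0\in\mathbb Z$, with its periodic copy $Y$. We claim that almost surely, for every integer $\rho$ and $\nu_\rho$-almost every $y$, there are $M$ and $r_n\to0$ with

$$[Y^{y,r_n}]\le M,\qquad \min_{I_1}Y^{y,r_n}\le-1/M.$$

Otherwise we could condition $\mathsf P_\rho$ on the failure of this property. Proposition 4 would then contradict $Q(\min_{I_1}W<0)>0$.

For any $V_0,\sigma$ and all large $\rho$, Lemma 1 gives $\mu/\sigma=h\,\nu_\rho$ on the interval, with a density $h\le1$. Take a point $y\in E$ as above which is a Lebesgue point of $h$ with respect to $\nu_\rho$. Magnify $Y$, $u/\sigma$ and $u_\rho$ around $y$ at the scales $r_n$.

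By (P1), (6) and the last assertion of Lemma 1, a subsequence has limits $W,v_1,v_2$ with $v_1\le v_2\le\widehat W$ and $v_1(0)=v_2(0)=0$. They satisfy $\nu_{v_1}=h(y)\nu_{v_2}$. Since $W$ takes a negative value, (13) forces $h(y)=1$.

So $\mu/\sigma$ is the restriction of $\nu_\rho$ to $E$ on this interval. Using the same $\rho$ for two models proves the claim. ∎

## 6 Level density at the fixed point

Fix $V_0,\sigma$, and draw $x$ from $\mu$. We first truncate the growth of $V_0$. Put

$$\underline V(y)=\min\big(V_0(y),\,A(1+|y|)^{H+\kappa}\big)+\sigma B(y).$$

Choose the random constant $A$ so large that $u\le\underline V$ on $\mathbb R$, that $\underline V=V$ near $E$, and that

$$\int|F|^2e^{-N\underline V}\le2\int|F|^2e^{-NV}\qquad(\deg F<N). \tag{14}$$

The last condition can be met because expansion in Legendre polynomials gives $|F(y)|^2\le(C+C|y|)^{2N}\int_{I_1}|F|^2e^{-NV}$.

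Set $W_N=(\underline V/\sigma)^{x,r_N}$ and $v_N=(u/\sigma)^{x,r_N}$. Then $W_N\le V_N^x$, with equality on any fixed compact set for large $N$. By (4) and Proposition 6, $W_N$ converges in law to $Q$ and $[W_N]$ is tight.

Call $(W,v)$ a *solution* if $[W]<\infty$, $v\le\widehat W$ is subharmonic, $v(0)=W(0)=0$, and $\nu_v$ is supported in $\{y\in\mathbb R:v(y)=W(y)\}$. The pair $(W_N,v_N)$ is a solution with charge $\mu_N^x$. By (P1), the solutions with $[W]\le M$ form a compact set.

Let $\theta_y$ move the origin to $y$. It translates measures, and it translates functions and subtracts their new value at 0. A random configuration $\omega$ containing a measure $\nu$ is *balanced* if, for all measurable $F\ge0$,

$$\mathbb E\int F(\omega,y)\,d\nu(y)=\mathbb E\int F(\theta_y\omega,-y)\,d\nu(y). \tag{15}$$

The configuration seen from $x\sim\mu$ is balanced with $\nu=\mu_N^x$, since $\mu\otimes\mu$ is symmetric. Identity (15) passes to limits in law. To see this, test it on bounded continuous $F$ which vanish unless $|y|\le R$ and $\nu(I_{3R})\le M$.

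If $\nu\ne0$ almost surely, (15) shows that a property holding at $\nu$-almost every point also holds at the origin. In particular $0\in{\rm supp}\,\nu$.

**Lemma 7.** *Let a balanced configuration contain $\nu\ne0$ and a second positive measure $\varpi$. If $\varpi(I_{2R})/\nu(I_R)\to0$ in probability along some sequence $R\to\infty$, then $\varpi=0$ almost surely.*

*Proof.* Put $q=\min(1,\varpi(I_L)/\nu(I_L))$. For $R\ge L$, (15) and (12) give

$$\mathbb E\Big[q\,\frac{\nu(I_R)}{\nu(I_{2R})}\Big]=\mathbb E\int_{I_R}\frac{q(\theta_y\omega)}{\nu(y+I_{2R})}\,d\nu(y)\le\mathbb E\min\Big(1,\frac{2\varpi(I_{2R})}{\nu(I_R)}\Big)\to0.$$

They also give $\mathbb E[\nu(I_{2R})/\nu(I_R)]\le4$. By the Cauchy–Schwarz inequality, $\mathbb E\sqrt q=0$ for every $L$. ∎

**Proposition 8.** *If $(W,v)$ is a balanced random solution with $W\sim Q$, then $v=u_W$ almost surely. Consequently $(W_N,v_N)$ converges in law to $(W,u_W)$.*

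*Proof.* Write $\nu=\nu_v$. By Lemma 5 and (P2), $\nu\ne0$. The function $u_W$ exists because $v$ does, and $u_W(0)=0$. It is measurable in $W$, being upper semicontinuous on $\{[W]\le M\}$ by (P1). Its construction commutes with translations and magnifications. Since $v=u_W$ on ${\rm supp}\,\nu$, (P3) gives $\nu\le\mu_W$.

Suppose first that the law of $(W,v)$ is scale invariant. Put

$$d(r)=\min_{0\le h\le1}\frac{|\nu-h\mu_W|(I_r)}{\mu_W(I_r)}.$$

By Lebesgue's differentiation theorem, $d(r)\to0$ as $r\to0$ when the origin is moved to $\nu$-almost any point. By (15), this also holds at the origin. But the law of $d(r)$ does not depend on $r$. Hence $d(r)=0$ almost surely, and $\nu=h\mu_W$ with a constant $h$. By (13) and Lemma 5, $h=1$. Thus $v=u_W$ by (P2).

In general, average the law of $(W^{0,R},v^{0,R})$ over $0\le\log R\le T$. As $T\to\infty$ these averages are tight, and each limit is a scale invariant balanced solution. By the first case, the averages of $\mathbb E\arctan v^{0,R}(i)$ tend to $\mathbb E\arctan u_W(i)$.

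Now $v\le u_W$, and the law of $u_W^{0,R}$ does not depend on $R$. Therefore, along some sequence $R\to\infty$,

$$R^{-H}(u_W-v)(iR)=R^{-H}\int\log\Big(1+\frac{R^2}{y^2}\Big)\,d(\mu_W-\nu)(y)\to0$$

in probability. The variable $R^{-H}\mu_W(I_R)$ is positive and has a fixed law. Lemma 7 with $\varpi=\mu_W-\nu$ gives $\nu=\mu_W$, and so $v=u_W$. ∎

Since $\mu_W\ne0$, scale invariance also shows that it has infinite total mass.

## 7 Level correlations

Let $[W]<\infty$ and $F\in\mathcal H_W$. Then $\int\log^+|F|\,(1+y^2)^{-1}dy<\infty$. Since $F$ has zero type, $\log|F|$ lies below its Poisson integral [10]. Jensen's inequality gives

$$|F(z)|^2\le\frac{e^{\widehat W(z)}}{\pi|{\rm Im}\,z|}\int|F|^2e^{-W}dy. \tag{16}$$

By the submean inequality, the unit ball of $\mathcal H_W$ satisfies $\log|F|\le C(1+|z|)^{H+\kappa}$ on $\mathbb C$. So $\mathcal H_W$ is a Hilbert space with a reproducing kernel. The same compactness shows that $K_W$ is measurable in $W$. We write $K(z,z)$ for the squared norm of evaluation at $z$.

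Given $B$ and $x$, the process $\xi_N^x$ is determinantal. Its kernel $K_N$ reproduces the polynomials of degree less than $N$ in $L^2(e^{-V_N^x})$. Denote the one-point measures by

$$d\tau_N=K_N(y,y)e^{-V_N^x}dy,\qquad d\tau_W=K_W(y,y)e^{-W}dy.$$

The next lemma relates these measures to the growth of the kernels. It is a variant of the comparison between zeros and Christoffel–Darboux measures in [16].

**Lemma 9.** *Let $(K,\tau)$ be $(K_N,\tau_N)$, or $(K_W,\tau_W)$ with $\mathcal H_W\ne0$. For $z,z'$ on one vertical line in the upper half-plane,*

$$\Big|\log\frac{K(z,z)}{K(z',z')}-\int\log\Big|\frac{y-z}{y-z'}\Big|^2d\tau(y)\Big|\le4\Big|\log\frac{{\rm Im}\,z}{{\rm Im}\,z'}\Big|. \tag{17}$$

*Proof.* Both spaces are closed under conjugation, under reflection of a zero in the real axis, and under division by a zero. They are therefore de Branges spaces without common zeros. By [17, Theorems 22 and 23], there is a real entire function $S$, with only real simple zeros $t_j$, such that the functions $e_j=c_jS/(\cdot-t_j)$ form an orthonormal basis. In particular $S$ has zero type.

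Put $\eta={\rm Im}\,z$. From $K(z,z)=|S(z)|^2\sum c_j^2|z-t_j|^{-2}$ and the Hadamard product of $S$,

$$\Big|\eta\,\partial_\eta\log K(z,z)-\sum_j\frac{2\eta^2}{|t_j-z|^2}\Big|\le2.$$

Let $b(y)=(y-\bar z)/(y-z)$, so that ${\rm Re}(1-b)=2\eta^2/|y-z|^2$ on $\mathbb R$. Let $A$ be the compression of multiplication by $b$ to the space. Let $U$ be the unitary operator $e_j\mapsto b(t_j)e_j$.

If $F(z)=0$, then $bF$ lies in the space, and $AF=bF=UF$. So $A-U$ has rank at most 1 and norm at most 2. Taking the traces of ${\rm Re}(1-A)$ and ${\rm Re}(1-U)$ gives

$$\Big|\int\frac{2\eta^2\,d\tau(y)}{|y-z|^2}-\sum_j\frac{2\eta^2}{|t_j-z|^2}\Big|\le2.$$

Combine the two bounds and integrate against $d\eta/\eta$. ∎

**Proposition 10.** *$(W_N,v_N,K_N)$ converges in law to $(W,u_W,K_W)$, the kernels locally uniformly on $\mathbb C^2$.*

*Proof.* By (14) and (16), the kernels are tight. Pass to a subsequence and a Skorokhod representation on which $(W_N,v_N,K_N)\to(W,u_W,K)$ and $[W_N]$ stays bounded. We must show that $K=K_W$. The constants below are random but independent of $N$.

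*Upper bound.* By (16) and Fatou's lemma, a locally uniform limit of polynomials of norm at most 1 lies in the unit ball of $\mathcal H_W$. Hence $K\le K_W$ as positive definite kernels.

For fixed $W$ and nonreal $z$, apply (16) and (P1) to $\lambda^{-1}\log|F_\lambda|^2$, where $F_\lambda$ is a unit vector of $\mathcal H_{\lambda W}$. Every subharmonic limit lies below $\widehat W$, and hence below $u_W$. So

$$\limsup_{\lambda\to\infty}\lambda^{-1}\log K_{\lambda W}(z,z)\le u_W(z).$$

Also $R\,K_W(Rz,Rz)=K_{R^HW^{0,R}}(z,z)$, and $W^{0,R}$ has law $Q$. Therefore

$$\log K_W(Rz,Rz)\le u_W(Rz)+o(R^H)\quad\text{in probability.} \tag{18}$$

*Lower bound.* We discretize the charge by its quantiles, as is usual in weighted approximation [12]. Let $T$ be a polynomial of degree $N$ whose $j$-th zero has $\mu_N^x$-mass $j-\frac12$ to its left. The counting function of these zeros differs from the distribution function of $\mu_N^x$ by at most $\frac12$. Thus

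$$G(z)=T(z)\exp\Big(-\int\log(z-y)\,d\mu_N^x(y)\Big)$$

has argument in $(-\pi/2,\pi/2)$ in the upper half-plane when $T$ has positive leading coefficient. Rescale $T$ and $G$ by positive constants so that $|G|^2=|T|^2e^{-v_N}$ and $|G(i)|=1$. The Schwarz–Pick lemma gives

$$|G(z)|^{\pm1}\le C(1+|z|^2)/{\rm Im}\,z.$$

Put $\delta=(1+|y|)^{-1}$. Since $2\kappa\le H-\kappa$, we have $\widehat{W_N}(y+i\delta)-W_N(y)\le C[W_N]$. The zeros of $T$ are real, so

$$|T(y)|^2e^{-W_N(y)}\le|T(y+i\delta)|^2e^{-W_N(y)}\le C(1+|y|)^6.$$

In the same way, $T$ is bounded on compact subsets of $\mathbb C$.

Since $\mu_W$ has infinite mass, some fixed interval contains four zeros of $T$ for all large $N$. Divide them out. The quotient has degree $N-4$. Its norm is bounded, by the last estimate far from these zeros and by the maximum principle near them. Evaluating it at $z$ yields

$$K_N(z,z)\ge c\,(1+|z|)^{-12}e^{v_N(z)}\qquad({\rm Im}\,z\ge1). \tag{19}$$

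The same bound holds for $K$ and $K_W$, with $u_W$ in place of $v_N$.

*Equality.* Use (17) with $z=iR$ and $z'=i$. Together with (16) and (19), it gives $\tau_N(I_R)\le CR^{H+\kappa}$ for $R\ge2$. So (17) passes to the limit, with $d\tau=K(y,y)e^{-W}dy$.

Subtract it from (17) for $K_W$, and use $K(i,i)\le K_W(i,i)$, (18) and (19). We obtain

$$\int\log\frac{y^2+R^2}{y^2+1}\,d(\tau_W-\tau)(y)\le\log\frac{K_W(iR,iR)}{K(iR,iR)}+8\log R=o(R^H)$$

in probability.

The measure $\tau_N$ is the mean of $\xi_N^x$, so it translates with $x$. Hence $(W,\mu_W,\tau)$ is balanced. Lemma 7 with $\varpi=\tau_W-\tau$ shows that $\tau=\tau_W$. The positive definite kernel $K_W-K$ thus vanishes on the real diagonal. By the Cauchy–Schwarz inequality and analyticity, it vanishes identically. ∎

*Proof of Theorem 2.* Draw $x,x'$ independently from $\mu$. By Propositions 6 and 10, the data $(W_N,v_N,K_N)$ at the two points converge jointly to two independent copies of $(W,u_W,K_W)$.

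By the reproducing property,

$$\int_{|y|\le L}\int_{|y'|>R}|K_N(y,y')|^2e^{-V_N^x(y)-V_N^x(y')}\,dy'dy$$

equals $\tau_N(I_L)$ minus the same integral over $I_L\times I_R$. This tends to zero as $N\to\infty$ and then $R\to\infty$, because $K_W$ is itself a reproducing kernel.

Since $|x-x'|/r_N\to\infty$, the part of the kernel connecting the two windows tends to zero in $L^2$. The joint correlation functions therefore factorize in the limit. Hadamard's inequality bounds them by $C^n$ on compact sets, so the two level processes converge jointly to independent copies of $\xi$.

The first and second moments of $\int\Psi\,d\mu$ thus converge to $\mathbb E\Psi$ and $(\mathbb E\Psi)^2$. ∎

*Proof of Theorem 3.* By (17)–(19), for all $z,z'$ as in Lemma 9,

$$\int\log\Big|\frac{y-z}{y-z'}\Big|^2\,d\big(\tau_W^{0,R}-\mu_W^{0,R}\big)(y)\to0$$

in probability. Multiply the measures by $(1+y^2)^{-1}$ and regard them as finite measures on $\mathbb R\cup\{\infty\}$. These test functions control the total masses and determine the limits, since their vertical derivatives are Poisson kernels. So $\tau_W^{0,R}-\mu_W^{0,R}\to0$ vaguely in probability.

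Given $W$, the variance of $\int f\,d\xi$ is at most $\int f^2d\tau_W$. It follows that

$$(\mu_W^{0,R},\xi^{0,R})\to(\mu_W,\mu_W)\quad\text{in law.} \tag{20}$$

This proves the last assertion.

Now let $\chi(t)=(1-|t|)_+$, and let $t^+$ be the level following $t$. For continuous, compactly supported $f\ge0$ on $[0,\infty)$, define

$$A_f(\nu,\xi)=\sum_{t\in\xi}\frac{f(t^+-t)\,\chi(t/R)}{\epsilon R^H+\int\chi((t-y)/R)\,d\nu(y)}.$$

The largest level, if there is one, is omitted. With $m_i=N\int\chi\big(\frac{\lambda_i-x}{Rr_N}\big)d\mu(x)$, we have

$$\int A_f(\mu_N^x,\xi_N^x)\,d\mu(x)=\frac1N\sum_{i<N}f\Big(\frac{\lambda_{i+1}-\lambda_i}{r_N}\Big)\frac{m_i}{\epsilon R^H+m_i}.$$

Define a deterministic measure $p_{R,\epsilon}$ on $(0,\infty)$ by $p_{R,\epsilon}(f)=\mathbb EA_f(\mu_W,\xi)$. The functional $A_f$ is continuous at simple configurations. Applying Theorem 2 to its truncations shows that every subsequential vague limit in law of the spacing measures dominates $p_{R,\epsilon}$ almost surely.

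The omitted level contributes at most $1/(\epsilon R^H)$ to the total mass. By (20), Fatou's lemma and (15),

$$\liminf_{R\to\infty}p_{R,\epsilon}\big((0,\infty)\big)\ge\mathbb E\int\frac{\chi(t)\,d\mu_W(t)}{\epsilon+\int\chi(t-y)\,d\mu_W(y)}=\mathbb E\,\frac{\int\chi\,d\mu_W}{\epsilon+\int\chi\,d\mu_W}.$$

The right side tends to 1 as $\epsilon\to0$.

Every limit has mass at most 1 and dominates these deterministic measures, whose masses come arbitrarily close to 1. All limits therefore equal a single probability measure $p_H$ on $(0,\infty)$. It is determined by $Q$ alone. ∎

## 8 Summary

We have determined the large-$N$ local behavior of the unitary invariant model (1) with quenched fractional Brownian disorder of index $0<H<1$ and fixed strength $\sigma$. Its levels accumulate on a Cantor set of dimension $H$, and their typical spacing is $(\sigma N)^{-1/H}$. A single scale invariant law $Q$ describes the potential around a typical point, for every $C^2$ background of at least linear growth and every $\sigma>0$. At this fixed point the level density is the charge of the largest subharmonic minorant of the potential, and the correlation kernel is that of the space $\mathcal H_W$.

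We have not found closed formulas for $Q$ or $p_H$. The marginal case $H=1$, the orthogonal and symplectic ensembles, and the smoothed two-level correlator on the Cantor set are not treated here.
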